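\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\corr}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ii}{\mathrm{i}}

\title{On computing Boolean functions with a given entangled state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superdense coding lets two parties who share enough EPR pairs compute
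any Boolean function of two $n$-bit inputs with $\lceil n/2\rceil$
qubits of communication. Without prior entanglement, the bounded-error
cost of a typical function has long been known to lie between $n/2$
and~$n$. We show that it is $n-O(1)$, for any number of rounds. More
precisely, for almost all functions, the best bias attainable on
uniform inputs with $m\ge1$ qubits and $E$ EPR pairs is
$\Theta(\min\{1,2^{(m+E-n)/2},2^{m-n/2}\})$.

We then consider an arbitrary shared pure state. We give a formula in
its Schmidt coefficients that determines the best bias for almost all
functions, up to an additive $\delta$ in the bias and
$O(\log(n/\delta))$ qubits of communication. The formula shows that
computing can be cheaper than transmitting. There is a state with
which \emph{every} Boolean function can be computed exactly using
$3n/4+O(1)$ qubits, although conveying an input with probability $3/4$
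takes $n-O(1)$ qubits. Our results are in Yao's model, where the
schedule of messages is fixed in advance.
\end{abstract}

\section{Introduction}

The cost of sending classical data over a noiseless quantum channel is
known precisely. If Alice and Bob share no entanglement and exchange
$m$ qubits, Bob recovers a uniformly random $n$-bit string held by
Alice with probability at most $2^{m-n}$~\cite{Nayak99}. Nayak and
Salzman~\cite{NayakS02} proved that with prior entanglement of any kind
the bound is $2^{2m-n}$, which is what superdense
coding~\cite{BennettW92} achieves.

Less is known when the task is to compute a function
$f:\bits^n\times\bits^n\to\bits$. Using a reduction of Cleve \emph{et
al.}~\cite{CleveDNT98}, Nayak and Salzman showed that Inner Product
costs $n/2\pm O(1)$ qubits with entanglement, for constant error. They
compared this with the trivial $n$-qubit protocol, and concluded that
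entanglement saves at most a factor of two for this function. The
comparison raises two questions. Is the trivial protocol optimal for
any function at all? And for the hardest functions, is the best use of
a given entangled state always to transmit an input?

The answer to the first question is yes, and to the second, no. The
\emph{bias} of a protocol is the probability of a correct answer minus
that of a wrong one. Let $\bias(f,\psi,m)$ be the supremum of the bias,
on uniformly random inputs, over protocols that start from the shared
pure state $\ket\psi$ and exchange at most $m$ qubits. The number of
rounds is arbitrary, but the schedule of messages does not depend on
the inputs. Let $\ket{\Phi_E}$ denote $E$ EPR pairs. By \emph{almost
all} functions we mean all but a fraction $4\exp(-2^n)$ of the Boolean
functions on $\bits^n\times\bits^n$.

\begin{theorem}
\label{thm-epr}
For almost all $f$, simultaneously for all integers $m\ge1$ and
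$E\ge0$,
\[
\bias(f,\Phi_E,m)~=~
\Theta\bigl(\min\bigl\{1,\;2^{(m+E-n)/2},\;2^{m-n/2}\bigr\}\bigr),
\]
where the implied constants are absolute. The upper bound holds for
every shared pure state of Schmidt rank at most~$2^E$.
\end{theorem}

In particular, without entanglement almost all functions need
\[
n-2\log\frac1{1-2\epsilon}-O(1)
\]
qubits for error $\epsilon<1/2$, even if public coins are free. A
classical one-way protocol with public coins matches this up to $O(1)$
bits, whenever the bound is positive. For constant error the cost with
$E$ EPR pairs is $\max\{n-E,n/2\}\pm O(1)$. Thus the full factor of two
is saved for almost all functions, and $n/2-O(1)$ EPR pairs are needed
to save it.

Kremer~\cite{Kremer95} proved a lower bound of $n/2$ for almost all
functions, by counting. Linear bounds were later shown in the presence
of entanglement~\cite{GavinskyKW06,LinialS09,MontanaroW07}. Methods
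that allow arbitrary entanglement, such as discrepancy and
factorisation norms~\cite{LinialS09}, cannot pass $\lceil n/2\rceil$.
Neither can the approximate rank bound~\cite{BuhrmanW01}, which is half
the logarithm of a rank. Arguments based on patterns of
zeros~\cite{Wolf03} do reach $n$, but do not tolerate two-sided error.
To our knowledge, no bound above $n/2+O(1)$ had been established for
any Boolean function for interactive protocols with error
$1/3$.\footnote{Theorem~II.1 in the arXiv version
of~\cite{MontanaroW07} states a bound without entanglement that would
give about $(1-4\sqrt\epsilon\,)n$ for almost all functions. This is
below $n/2$ for $\epsilon>1/64$. Moreover, its derivation drops the
factor $1/2$ from the Nayak--Salzman bound on the communication from
Alice to Bob. That step is not available for two-way protocols, in
which Bob can supply the EPR pairs. We do not use this statement.} For
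one-way protocols, Anselm, Kundu, Lalonde and Nayak~\cite{AnselmKLN26}
recently found a total function for which entanglement gives an
exponential saving. They point to the lack of lower bound techniques
that distinguish the two models when interaction is allowed. Ours is
such a technique, although the savings we exhibit do not exceed a
factor of two.

We turn to an arbitrary shared state
$\ket\psi=\sum_i\sqrt{\lambda_i}\,\ket i\ket i$. Say that $\lambda_i$
has \emph{level} $j$ if $2^{-j-1}<\lambda_i\le2^{-j}$, and let $p_j$ be
the sum of the coefficients of level~$j$. Level $j$ behaves roughly
like $j$ EPR pairs. One might therefore expect the players to measure
the level and then proceed as in Theorem~\ref{thm-epr}. They can do
better by letting two levels interfere. Define the \emph{cost} of a
pair of levels by
\[
c(j,k)~=~\tfrac12\max\set{2n-j-k,\;\; n+|j-k|},
\]
and for real $m$ put
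\begin{equation}
\label{eqn-beta}
\beta_m(\psi)~=~\inf\Bigl\{\,\sum_j p_jt_j \;:\; t_j>0,\ \text{and }
t_jt_k\ge1\text{ whenever }c(j,k)\le m\Bigr\}.
\end{equation}
Here $j$ and $k$ range over the levels that occur in $\ket\psi$, and
may be equal.

\begin{theorem}
\label{thm-general}
The following hold for finite-dimensional shared pure states.
\begin{enumerate}
\item For almost all $f$, simultaneously for all $\ket\psi$, all
integers $m\ge0$ and all $\Delta\ge0$,
\[
\bias(f,\psi,m)~\le~\beta_{m+\Delta}(\psi)+O(2^{-\Delta/2}).
\]
\item For every Boolean $f$, every $\ket\psi$, $m\ge0$ and
$0<\delta\le1/2$, there is a protocol that uses $\ket\psi$, exchanges
$m+O(\log(n/\delta))$ qubits, and has bias at least
$\beta_m(\psi)-\delta$ on every input.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

The effect of interference is already visible in an equal superposition
of no entanglement and $E$ EPR pairs,
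\[
\ket{\chi_E}~=~\tfrac1{\sqrt2}\bigl(\ket0_A\ket0_B\,\ket{\bar0}_A\ket{\bar0}_B
+\ket1_A\ket1_B\,\ket{\Phi_E}\bigr).
\]

\begin{corollary}
\label{cor-chi}
Let the players share $\ket{\chi_E}$, where $E\ge1$, and put
\[
m_E~=~\begin{cases}
n-E/2 & \text{if } E\le n/2,\\
(n+E)/2 & \text{if } n/2\le E\le n,\\
n & \text{if } E\ge n.
\end{cases}
\]
Every Boolean function can be computed without error with $m_E+O(1)$
qubits. For each fixed $\epsilon<1/4$, almost all functions need
$m_E-O(1)$ qubits for error~$\epsilon$. Conveying a uniformly random
$n$-bit string with probability $3/4$ needs at least $n-5$ qubits,
whatever the value of~$E$.
\end{corollary}

So $\ket{\chi_{n/2}}$ saves a quarter of the communication for the
hardest functions, and essentially nothing for reliable transmission.
Adding further EPR pairs to its second branch makes it \emph{less}
useful.

The closest earlier work on general shared states is that of Coudron
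and Harrow~\cite{CoudronH19}. They show that, for bounded error, any
state may be replaced by an unlimited supply of EPR pairs at the price
of a constant factor in communication. We borrow from them the grouping
of Schmidt coefficients by magnitude, the fact that distant groups
hardly interfere, and a method of converting one state to another.
Since all the costs above lie between about $n/2$ and $n$, we cannot
afford a constant factor, and have to locate the point at which each
pair of levels becomes useful.

Our lower bounds rest on two observations. The acceptance matrix of an
$m$-qubit protocol without entanglement may have rank $4^m$, which is
why rank arguments stop at $n/2$. However, it is an average of
entrywise squares of matrices of rank $2^m$, with bounded fourth
moments, and there are few enough of these for a union bound. Secondly,
the interference between two levels is an amplitude of one longer
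protocol. Cutting that protocol at its midpoint reduces the amplitude
to acceptance matrices again.

\begin{remark}
Theorems~\ref{thm-epr} and~\ref{thm-general} also hold for the index
function, in which Alice has an $n$-bit address and Bob a table of
$2^n$ bits. For polynomial evaluation, where Bob has only $2n^2$ bits,
we get a bounded-error lower bound of $n-\log n-O(1)$ without
entanglement. We do not have an explicit function with two $n$-bit
inputs that attains our bounds.
\end{remark}

\subsection{Organisation of the paper}

Section~\ref{sec-prelims} fixes the model and collects the standard
facts we need. Section~\ref{sec-rank} deals with shared states of small
Schmidt rank. We first treat a special kind of acceptance matrix
(Section~\ref{sec-squares}), reduce the general kind to it
(Section~\ref{sec-psd}), and then give explicit hard functions
(Section~\ref{sec-explicit}). Section~\ref{sec-general} extends the
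analysis to arbitrary shared states, describes the matching protocol,
and proves the results stated above.

\section{Preliminaries}
\label{sec-prelims}

\subsection{The communication model}

We use the model of Yao~\cite{Yao93} with prior entanglement, as
in~\cite{NayakS02}. Alice has a classical input $x\in\bits^n$, where
$n\ge1$, and we write $N=2^n$. Bob has a classical input $y$ from a set
of size~$N'$. They begin with a pure state on finitely many qubits that
is independent of the inputs. We count their work qubits, initially
$\ket{\bar0}$, as part of this state. In each round one player applies
a unitary transformation, depending on his or her input, to the qubits
in his or her possession, and hands some of them to the other. The
sender and the length of each message are fixed in advance. Finally, a
designated player measures one qubit to obtain the answer. Intermediate
measurements can be deferred, so we use them freely in describing
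protocols. Public coins do not increase the bias on uniform inputs,
since they can be fixed to their best value.

The \emph{sign matrix} of $f$ is $F(x,y)=(-1)^{f(x,y)}$. If $P_b(x,y)$
is the probability of the answer $b$, the bias on uniform inputs is
$\corr F{P_0}-\corr F{P_1}$, where
\[
\corr GH~=~\Ex_{x,y}\,G(x,y)H(x,y).
\]

Say that a family of bipartite vectors $\ket{\phi_{xy}}$ has
\emph{width} at most $d$ if
\[
\ket{\phi_{xy}}~=~\sum_{i=1}^d\ket{a_i(x)}_A\ket{b_i(y)}_B
\]
for some unnormalised vectors $\ket{a_i(x)}$ and $\ket{b_i(y)}$. The
next fact is due to Yao and Kremer~\cite{Yao93,Kremer95}.

\begin{lemma}
\label{lem-width}
A linear operation by one player, depending only on that player's
input, does not increase the width. The transfer of one qubit at most
doubles it. In particular, the same holds for the Schmidt rank of a
single vector.
\end{lemma}
\begin{proof}
The first claim is clear. For the second, split each term in two
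according to the value of the transferred qubit in the standard basis.
\end{proof}

A matrix $P$ has \emph{psd rank} at most $d$ if
$P(x,y)=\trace(A_xB_y)$ for positive semidefinite complex $d\times d$
matrices $A_x,B_y$ (see~\cite{FioriniMPTW12,LeeWW17}). Equivalently,
$P(x,y)=\norm{\phi_{xy}}^2$ for a family of width at most~$d$. To pass
between the two forms, let $A_x$ and $B_y^{\mathsf T}$ be the Gram
matrices of the $\ket{a_i(x)}$ and of the $\ket{b_i(y)}$.

\subsection{Miscellanea}

Logarithms are to base~$2$. The Schmidt coefficients $\lambda_i$ of a
unit vector are normalised to sum to~$1$. We write $\norm\cdot$ for the
Euclidean norm of a vector and the operator norm of a matrix. For a
matrix indexed by the inputs,
$\norm G_p=(\Ex_{x,y}|G(x,y)|^p)^{1/p}$, and $|G|^2$ is the matrix with
entries $|G(x,y)|^2$.

We use two textbook estimates (see~\cite{Vershynin18}). In a real
normed space of dimension $D$, a ball of radius $R$, or any subset of
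it, has a $\gamma$-net of size at most $(1+2R/\gamma)^D$. For
independent uniform signs $\sigma_i$ and a real vector $a$, Hoeffding's
inequality states that
$\Pr[\sum_i\sigma_ia_i>s\norm a]\le\exp(-s^2/2)$ for $s\ge0$.

In Section~\ref{sec-explicit} only, we need the matrix Khintchine
inequality, in the form proved in~\cite{Tropp16} (equation~(4.9) of the
arXiv version).

\begin{theorem}
\label{thm-khintchine}
For Hermitian $d\times d$ matrices $H_i$, independent uniform signs
$\sigma_i$, and an integer $k\ge1$,
\[
\Ex\,\trace\Bigl(\sum_i\sigma_iH_i\Bigr)^{2k}
~\le~d\,(2k-1)!!\,\Bigl\|\sum_iH_i^2\Bigr\|^k .
\]
\end{theorem}
The trace is a polynomial of degree at most $2k$ in the signs, so it is
enough that they be $2k$-wise independent.

\section{Bounds for states of small Schmidt rank}
\label{sec-rank}

Our general lower bounds use only two properties of the function.

\begin{definition}
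\label{def-hard}
A function with $N\times N'$ sign matrix $F$ is \emph{$K$-hard} if
\begin{enumerate}
\item $|\corr FP|\le K\sqrt{d/N}$ for every $d\ge1$ and every $P$ of
psd rank at most $d$ with entries in $[0,1]$, and
\item $\norm F\le K\sqrt{N'}$.
\end{enumerate}
\end{definition}

In this section we show that almost all functions are $O(1)$-hard.
Until Section~\ref{sec-explicit}, we take $N'=N$.

\subsection{Squares of low-rank matrices}
\label{sec-squares}

We begin with matrices of the form $|M|^2$, where $M$ has low rank.
These correspond to families in which the $\ket{a_i(x)}$ and
$\ket{b_i(y)}$ are scalars. For $1\le d\le N$, let
\[
\mathcal M_d~=~\set{M\in\mathbb C^{N\times N}\;:\;
\operatorname{rank}M\le d,\ \ \norm M_4\le1}.
\]
Since the entries are to be squared, we need a net for this set in the
norm $\norm\cdot_4$.

\begin{lemma}
\label{lem-net}
For every integer $\ell\ge1$, the set $\mathcal M_d$ contains a
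$2^{-\ell}$-net, in the norm $\norm\cdot_4$, of size at most
$\exp(20\,\ell dN)$.
\end{lemma}
\begin{proof}
Put $\gamma=2^{-\ell}/6$. Write $M\in\mathcal M_d$ as $UV$, where $U$
is $N\times d$ and $U^\dagger U=N\cdot I$. The columns $v_y$ of $V$
satisfy $\norm{v_y}^2=\Ex_x|M(x,y)|^2$, so that
\[
\Ex_y\norm{v_y}^4~\le~\norm M_4^4~\le~1.
\]

Round the real and imaginary parts of each entry of $U$ to an adjacent
multiple of $\gamma$, independently and at random, preserving their
means. Call the result $U'$. The entries of $D=U'-U$ are independent,
have mean zero, and satisfy $|D_{xi}|^2\le2\gamma^2$. When we expand
the fourth moment of $\sum_iD_{xi}v_y(i)$, only terms whose four
indices are equal in pairs survive. Hence
\[
\Ex\,\Bigl|\sum_iD_{xi}v_y(i)\Bigr|^4~\le~3\,(2\gamma^2)^2\norm{v_y}^4 .
\]
Averaging over $x$ and $y$, we see that some rounding has
$\norm{U'V-M}_4\le12^{1/4}\gamma\le2\gamma$.

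We now count the possible matrices $U'$. Let $q=2dN$ and $R=2/\gamma$.
The squared moduli of the entries of $U$ sum to $dN$. So $U'/\gamma$ is
a point of $\mathbb Z^q$ whose coordinates have absolute values summing
to at most $\sqrt2\,dN/\gamma+2dN\le qR$. The number of such points is
at most
\[
e^q\Bigl(\sum_{z\in\mathbb Z}e^{-|z|/R}\Bigr)^q
~\le~\bigl(e(1+2R)\bigr)^q~\le~(14/\gamma)^q .
\]
For fixed $U'$, the matrices $U'V$, with $V$ arbitrary, form a real
vector space of dimension at most~$q$. Its ball of radius $2$ in the
norm $\norm\cdot_4$ has a $\gamma$-net of size at most $(5/\gamma)^q$.

It follows that $\mathcal M_d$ is covered by at most $(70/\gamma^2)^q$
balls of radius $3\gamma$. Choose a point of $\mathcal M_d$ in each
ball that meets it. This gives a $6\gamma$-net of size at most
$(2520\cdot4^\ell)^{2dN}\le\exp(20\,\ell dN)$.
\end{proof}

A standard chaining argument now applies.

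\begin{lemma}
\label{lem-squares}
Let $F$ be a uniformly random $N\times N$ sign matrix. With probability
at least $1-3e^{-N}$, for every $d\ge1$ and every complex matrix $M$ of
rank at most $d$,
\[
\bigl|\corr F{|M|^2}\bigr|~\le~80\sqrt{d/N}\;\norm M_4^2 .
\]
\end{lemma}
\begin{proof}
It suffices to consider $d\le N$ and $M\in\mathcal M_d$. Let
$\mathcal N_{d,\ell}$ be the net of Lemma~\ref{lem-net}, and let
$\mathcal N_{d,0}=\set0$. For a fixed real matrix $G$, Hoeffding's
inequality gives
\begin{equation}
\label{eqn-link}
|\corr FG|~\le~\sqrt{82\,\ell d/N}\;\norm G_2
\end{equation}
except with probability $2\exp(-41\,\ell dN)$. Apply this to the at
most $\exp(40\,\ell dN)$ matrices $G=|M'|^2-|M''|^2$ with
$M'\in\mathcal N_{d,\ell}$ and $M''\in\mathcal N_{d,\ell-1}$, for all
$d$ and~$\ell$. As $N\ge2$, the total probability of failure is at most
$\sum_{d,\ell\ge1}2e^{-\ell dN}\le3e^{-N}$.

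Suppose there is no failure. Given $M$, choose
$M_\ell\in\mathcal N_{d,\ell}$ with $\norm{M-M_\ell}_4\le2^{-\ell}$ for
each $\ell\ge0$. By the Cauchy--Schwarz inequality,
\[
\norm{\,|M_\ell|^2-|M_{\ell-1}|^2}_2
~\le~\norm{M_\ell-M_{\ell-1}}_4\bigl(\norm{M_\ell}_4+\norm{M_{\ell-1}}_4\bigr)
~\le~6\cdot2^{-\ell}.
\]
These differences sum to $|M|^2$. By~\eqref{eqn-link},
\[
\bigl|\corr F{|M|^2}\bigr|
~\le~6\sqrt{82\,d/N}\;\sum_{\ell\ge1}2^{-\ell}\sqrt\ell
~\le~80\sqrt{d/N},
\]
since the last sum is at most $\sqrt2$ by concavity.
\end{proof}

\subsection{General acceptance matrices}
\label{sec-psd}

A factorisation of size $d$ by positive semidefinite matrices has about
$d^2N$ parameters, rather than $dN$. The extra parameters turn out not
to help. We remove them by contracting each player's space with a
Gaussian vector. This is a quantitative version of the replacement of
vectors by scalars that de~Wolf~\cite{Wolf03} used to preserve a
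pattern of zeros. Random compression of psd factorisations also
appears, for a different purpose, in~\cite{StarkH14}.

\begin{lemma}
\label{lem-gauss}
If $P$ has psd rank at most $d$, there is a random matrix $M$, always
of rank at most $d$, such that for all $x,y$,
\[
\Ex\,|M(x,y)|^2=P(x,y)\qquad\text{and}\qquad
\Ex\,|M(x,y)|^4\le4P(x,y)^2 .
\]
\end{lemma}
\begin{proof}
Let $P(x,y)=\norm{\phi_{xy}}^2$ for a family of width at most~$d$. Let
$\ket\xi_A$ and $\ket\eta_B$ have independent standard complex Gaussian
coordinates, so that each coordinate has second absolute moment $1$ and
fourth absolute moment~$2$. Define
\[
M(x,y)~=~\bigl(\bra\xi\otimes\bra\eta\bigr)\ket{\phi_{xy}}
~=~\sum_{i=1}^d\braket\xi{a_i(x)}\,\braket\eta{b_i(y)} .
\]
This matrix has rank at most~$d$. Fix $x,y$, and write
$\ket{\phi_{xy}}=\sum_i\sqrt{s_i}\,\ket{e_i}\ket{f_i}$ in Schmidt form,
so that $\sum_is_i=P(x,y)$. Given $\eta$, the entry $M(x,y)$ is a
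complex Gaussian of variance $v=\sum_is_i|\braket\eta{f_i}|^2$.
Therefore $\Ex|M(x,y)|^2=\Ex\,v=P(x,y)$, and
\[
\Ex|M(x,y)|^4~=~2\,\Ex\,v^2~=~2\Bigl(\sum_is_i\Bigr)^2+2\sum_is_i^2
~\le~4P(x,y)^2. \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm-random}
Almost all functions are $160$-hard.
\end{theorem}
\begin{proof}
Suppose $F$ satisfies the conclusion of Lemma~\ref{lem-squares}. For
$P$ and $M$ as in Lemma~\ref{lem-gauss},
\[
|\corr FP|~\le~\Ex\,\bigl|\corr F{|M|^2}\bigr|
~\le~80\sqrt{d/N}\,\bigl(\Ex\norm M_4^4\bigr)^{1/2}
~\le~160\sqrt{d/N}\;\norm P_2 .
\]
This gives the first property. The second is standard. The norm
$\norm F$ is at most twice the maximum of $u^{\mathsf T}Fv$ over $u,v$
in a $1/4$-net of the unit sphere of $\mathbb R^N$, and there is such a
net of size at most $9^N$. By Hoeffding's inequality,
$\norm F\le8\sqrt N$ except with probability $81^Ne^{-8N}\le e^{-N}$.
\end{proof}

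\begin{corollary}
\label{cor-rank}
If $f$ is $K$-hard and $\ket\psi$ has Schmidt rank at most $2^E$, then
$\bias(f,\psi,m)\le2K\,2^{(m+E-n)/2}$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem-width}, the final states projected onto either answer
have width at most $2^{m+E}$. So $P_0$ and $P_1$ have psd rank at most
$2^{m+E}$.
\end{proof}

\subsection{Explicit functions}
\label{sec-explicit}

The index function is $\mathrm{IND}_n(x,y)=y_x$, for $y\in\bits^N$. To
define polynomial evaluation, identify $\bits^n$ with the field of
$2^n$ elements. Bob's input is a polynomial $y$ of degree less than
$2k$ over this field, given by $2kn$ bits, and $\mathrm{PE}_{n,k}(x,y)$
is the first bit of~$y(x)$.

\begin{theorem}
\label{thm-explicit}
The function $\mathrm{IND}_n$ is $161$-hard, and $\mathrm{PE}_{n,n}$ is
$10\sqrt n$-hard. For every $k\ge1$, computing $\mathrm{PE}_{n,k}$ with
error $1/3$ and no prior entanglement takes at least
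$\frac k{k+1}(n-\log k)-O(1)$ qubits.
\end{theorem}

For polynomial evaluation we combine a normalisation of psd
factorisations~\cite[Lemma~17]{LeeWW17} with a moment bound for the
largest eigenvalue. The latter is also the tool used for one-way
protocols in~\cite{AnselmKLN26}.

\begin{proof}
All these sign matrices have orthogonal rows, so $\norm F=\sqrt{N'}$.
Let $P$ have psd rank at most $d$ and entries in $[0,1]$.

For $\mathrm{IND}_n$, pick $N$ columns independently and uniformly, and
let $F',P'$ be the resulting $N\times N$ matrices. Then $F'$ is a
uniformly random sign matrix, $P'$ has psd rank at most $d$, and
$\corr FP=\Ex\corr{F'}{P'}$. By Theorem~\ref{thm-random},
$|\corr FP|\le160\sqrt{d/N}+4e^{-N}\le161\sqrt{d/N}$.

For $\mathrm{PE}_{n,k}$ and uniform $y$, the signs $F(x,y)$ are uniform
and $2k$-wise independent. Write $P(x,y)=\trace(A_xB_y)$. Given a
non-empty set $X$ of rows, put
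\[
G=\sum_{x\in X}A_x,\qquad H_x=G^{-1/2}A_xG^{-1/2},\qquad
B'_y=G^{1/2}B_yG^{1/2},
\]
with the inverse taken on the support of~$G$. For $x\in X$ we have
$P(x,y)=\trace(H_xB'_y)$. Moreover $\sum_{x\in X}H_x\le I$, and
$\trace B'_y=\sum_{x\in X}P(x,y)\le|X|$. The set $X'$ of those $x\in X$
with $\trace H_x\le2d/|X|$ contains at least half of $X$, and
$\sum_{x\in X'}H_x^2\le(2d/|X|)\,I$. By Theorem~\ref{thm-khintchine}
and the bound $(2k-1)!!\le(2k)^k$,
\[
\Ex_y\Bigl|\sum_{x\in X'}F(x,y)P(x,y)\Bigr|
~\le~|X|\;\Ex_y\Bigl\|\sum_{x\in X'}F(x,y)H_x\Bigr\|
~\le~2\sqrt k\;d^{1/(2k)}\sqrt{d\,|X|}.
\]
Start with all the rows, remove $X'$, and repeat until none remain. The
size of $X$ at least halves each time, so summing gives
\begin{equation}
\label{eqn-kwise}
|\corr FP|~\le~7\sqrt k\;d^{1/(2k)}\sqrt{d/N}.
\end{equation}
If $k=n$ and $d\le N$, then $d^{1/(2k)}\le\sqrt2$. For $d>N$ the first
property in Definition~\ref{def-hard} is trivial. So
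$\mathrm{PE}_{n,n}$ is $10\sqrt n$-hard. For the last claim,
apply~\eqref{eqn-kwise} to $P_0$ and $P_1$ with $d=2^m$. This gives
$1/3\le14\sqrt k\;2^{m(k+1)/(2k)-n/2}$.
\end{proof}

\section{Extension to arbitrary prior entanglement}
\label{sec-general}

\subsection{The main lemma}

Fix a protocol that exchanges at most $m$ qubits. Let $U_{xy}$ be the
unitary transformation it performs on inputs $x,y$, and let $Z$ be the
Pauli operator $\ket0\!\bra0-\ket1\!\bra1$ on the answer qubit. Define
\[
O_{xy}=U_{xy}^\dagger ZU_{xy},\qquad
\Gamma=\Ex_{x,y}\,F(x,y)\,O_{xy}.
\]
The operator $\Gamma$ is Hermitian and has norm at most~$1$. The bias
of the protocol with shared state $\ket\psi$ is
$\bra\psi\Gamma\ket\psi$. Corollary~\ref{cor-rank} bounds such diagonal
entries of $\Gamma$. To handle a superposition of levels we need the
off-diagonal entries as well. Applying the corollary to the sum of two
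states would charge for the larger of their two amounts of
entanglement. The first part of the next lemma charges only for the
average. The second part is a variant of~\cite[Lemma~5]{CoudronH19} in
which the inputs are placed in superposition.

\begin{lemma}
\label{lem-main}
Let $f$ be $K$-hard, and let $\ket\alpha,\ket{\alpha'}$ be unit vectors
on the qubits of the protocol, divided between the players as at its
start.
\begin{enumerate}
\item If their Schmidt ranks are at most $2^a$ and $2^{a'}$, for
integers $a,a'\ge0$, then
\[
|\bra{\alpha'}\Gamma\ket\alpha|~\le~7K\,2^{(2m+a+a'-2n)/4}.
\]
\item If $\ket\alpha$ has Schmidt rank $r$, and the Schmidt
coefficients of $\ket{\alpha'}$ are at most $\lambda$, then
\[
|\bra{\alpha'}\Gamma\ket\alpha|~\le~K\,2^{m-n/2}\sqrt{r\lambda}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We can implement $O_{xy}$ with at most $2m$ transfers of a qubit: run
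the protocol, apply $Z$, and run the protocol backwards. At the end,
every qubit is with its original owner.

\smallskip\noindent\textsc{Part 1.}
By adding idle qubits, assume that Bob has at least $\max\{a,a'\}$ of
them. The state $\ket\alpha$ can be prepared from $\ket{\bar0}$ with
$a$ transfers. Alice starts with $a$ of Bob's qubits in her possession,
prepares the Schmidt form with Bob's index written on these qubits, and
hands them over. Bob then rotates to his Schmidt basis. Call this
procedure $Q$, and let $Q'$ be the corresponding one for
$\ket{\alpha'}$. Then
\[
\bra{\alpha'}O_{xy}\ket\alpha=\bra{\bar0}W_{xy}\ket{\bar0},
\qquad\text{where }W_{xy}=Q'^\dagger O_{xy}Q .
\]
Here $W_{xy}$ is a sequence of local unitary transformations and at
most $L=2m+a+a'$ transfers, on a fixed schedule.

Cut the sequence in the middle, as $W_{xy}=W''_{xy}W'_{xy}$, so that
each piece has at most $\lceil L/2\rceil$ transfers. Put
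\[
\ket{\phi_{xy}}=W'_{xy}\ket{\bar0},\qquad
\ket{\phi'_{xy}}=(W''_{xy})^\dagger\ket{\bar0}.
\]
The first piece run forwards and the second run backwards both end with
the qubits divided as they are at the cut. With respect to this common
division, both families have width at most $2^{\lceil L/2\rceil}$, by
Lemma~\ref{lem-width}. For $\omega\in\set{\pm1,\pm\ii}$, the matrix
\[
P_\omega(x,y)~=~\tfrac14\norm{\phi_{xy}+\omega\phi'_{xy}}^2
\]
therefore has psd rank at most $2^{(L+3)/2}$, and its entries lie in
$[0,1]$. By polarisation,
\[
\bra{\alpha'}O_{xy}\ket\alpha~=~\braket{\phi'_{xy}}{\phi_{xy}}
~=~\sum_\omega\omega\,P_\omega(x,y).
\]
The first property in Definition~\ref{def-hard} now gives
$|\bra{\alpha'}\Gamma\ket\alpha|\le4K\,2^{(L+3)/4-n/2}
\le7K\,2^{(L-2n)/4}$.

\smallskip\noindent\textsc{Part 2.}
Consider the unit vectors
\[
\ket u=\frac1{\sqrt{NN'}}\sum_{x,y}\ket x_A\ket y_B,\qquad
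\ket{u_F}=\frac1{\sqrt{NN'}}\sum_{x,y}F(x,y)\ket x_A\ket y_B .
\]
Apply $O_{xy}$ to $\ket u\ket\alpha$, controlled by the input
registers. The result $\ket\zeta$ is a unit vector of Schmidt rank at
most $4^mr$, and
$\bra{\alpha'}\Gamma\ket\alpha=(\bra{u_F}\bra{\alpha'})\ket\zeta$.
Regard bipartite vectors as matrices. Then $\ket\zeta$ has trace norm
at most $2^m\sqrt r$. The vector $\ket{u_F}\ket{\alpha'}$ has operator
norm at most $\norm F\sqrt{\lambda/(NN')}\le K\sqrt{\lambda/N}$. The
modulus of their inner product is at most the product of these norms.
\end{proof}

The two parts of the lemma give the two terms in the cost $c(j,k)$.

\begin{theorem}
\label{thm-converse}
If $f$ is $K$-hard, then for every $\ket\psi$, every integer $m\ge0$
and every $\Delta\ge0$,
\[
\bias(f,\psi,m)~\le~\beta_{m+\Delta}(\psi)+73K\,2^{-\Delta/2}
\qquad\text{and}\qquad
\bias(f,\psi,m)~\le~10K\,2^{m-n/2}.
\]
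\end{theorem}

The second inequality is, up to the constant, the known discrepancy
bound~\cite{LinialS09}. It comes out of the same calculation.

\begin{proof}
Write $\ket\psi=\sum_j\ket{\psi_j}$, where $\ket{\psi_j}$ collects the
Schmidt terms of level~$j$. These vectors are orthogonal, and
$\norm{\psi_j}^2=p_j$. The Schmidt rank of $\ket{\psi_j}$ is at most
$2^{j+1}p_j\le2^{j+1}$. Put
$\Gamma_{kj}=\bra{\psi_k}\Gamma\ket{\psi_j}$, so that the bias is
$\sum_{j,k}\Gamma_{kj}$, and let
\[
g=2n-j-k-2m,\qquad g'=n+|j-k|-2m .
\]
We apply Lemma~\ref{lem-main} to the normalised vectors. In its second
part we let $\ket\alpha$ be the lower of the two levels, as we may
since $\Gamma$ is Hermitian. This gives
\[
|\Gamma_{kj}|\le10K\sqrt{p_jp_k}\;2^{-g/4},\qquad
|\Gamma_{kj}|\le\sqrt2\,K\,p_{\min\{j,k\}}\,2^{-g'/2}.
\]
Over the pairs with a given value of $j+k$, the numbers $\sqrt{p_jp_k}$
sum to at most~$1$. Over those with a given value of $|j-k|$, the
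numbers $p_{\min\{j,k\}}$ sum to at most~$2$. Summing the geometric
series, for any real $s$,
\begin{equation}
\label{eqn-tails}
\sum_{j,k\,:\,g\ge s}|\Gamma_{kj}|\le63K\,2^{-s/4},\qquad
\sum_{j,k\,:\,g'\ge s}|\Gamma_{kj}|\le10K\,2^{-s/2}.
\end{equation}
Every pair has $g'\ge n-2m$, which proves the second claim. If
$c(j,k)>m+\Delta$, then $g$ or $g'$ exceeds $2\Delta$. So
by~\eqref{eqn-tails},
\begin{equation}
\label{eqn-far}
\sum_{j,k\,:\,c(j,k)>m+\Delta}|\Gamma_{kj}|~\le~73K\,2^{-\Delta/2}.
\end{equation}

For the other pairs we use only that $\norm\Gamma\le1$. Let $(t_j)$ be
feasible in the definition of $\beta_{m+\Delta}(\psi)$. For real
$\theta$, put
\[
\ket{w_\theta}=\sum_jt_j^{1/2+\ii\theta}\ket{\psi_j},
\qquad\text{so that}\qquad\norm{w_\theta}^2=\sum_jp_jt_j .
\]
Draw $\theta$ from the Cauchy distribution of scale $1/2$, for which
$\Ex\,e^{\ii\theta s}=e^{-|s|/2}$. Then
$\Ex\,t^{1/2+\ii\theta}=\min\{1,t\}$ for every $t>0$, and hence
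\[
\Bigl|\sum_{j,k}\min\{1,t_jt_k\}\,\Gamma_{kj}\Bigr|
~=~\bigl|\Ex\,\bra{w_{-\theta}}\Gamma\ket{w_\theta}\bigr|
~\le~\sum_jp_jt_j .
\]
The factor $\min\{1,t_jt_k\}$ lies in $[0,1]$, and equals $1$ unless
$c(j,k)>m+\Delta$. By~\eqref{eqn-far}, the sum on the left differs from
the bias by at most $73K\,2^{-\Delta/2}$. Taking the infimum over
$(t_j)$ completes the proof.
\end{proof}

\subsection{A matching protocol}
\label{sec-protocol}

We now show that two levels can be made to interfere at cost $c(j,k)$.
In one branch of the superposition Bob learns all of $x$, records the
answer in a phase, and then \emph{forgets} part of $x$ by running
superdense coding backwards. In the other branch he learns only the
part that was not forgotten. The two branches end in the same state,
apart from the phase. Reversed superdense coding is the coherent
erasure studied by Harrow and Shor~\cite{HarrowS10}, and reading a
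relative phase by interference is standard. What has to be arranged is
that both branches follow the same schedule.

Let $n=2h$ be even and $T\ge0$ an integer. A \emph{round trip} is one
qubit from Bob to Alice followed by one from Alice to Bob. In the
\emph{$T$-schedule}, Alice sends $h$ qubits, there are $T$ round trips,
and Alice sends one last qubit. Its length is $h+2T+1$.

\begin{lemma}
\label{lem-protocol}
Let $f$ be any Boolean function, and let $E,E'\ge0$ be integers.
\begin{enumerate}
\item If $c(E,E)\le h+2T$, then $f$ can be computed without error on
the $T$-schedule, from the shared state $\ket{\Phi_E}$.
\item If $c(E,E')\le h+2T-1$, then $f$ can be computed on the
$T$-schedule with bias at least $2\sqrt{qq'}$ on every input, from the
shared state
\[
\sqrt q\,\ket0_A\ket0_B\ket{\Phi_E}+\sqrt{q'}\,\ket1_A\ket1_B\ket{\Phi_{E'}} .
\]
Here $q+q'=1$, and the shorter branch is padded with zeros.
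\end{enumerate}
\end{lemma}
\begin{proof}
Let $S(i,l)$ be the state in which Bob holds the first $i$ bits of $x$,
the players share $l$ EPR pairs, and all other work qubits are zero.
Each player keeps his or her qubits in a standard order. One qubit from
Alice to Bob can take $S(i,l)$ to $S(i+1,l)$. By superdense coding,
followed by a unitary map from the Bell basis to the standard basis, it
can also take $S(i,l)$ to $S(i+2,l-1)$. One qubit from Bob to Alice can
perform the inverse of either step. One qubit in either direction can
create an EPR pair, remove one, or do nothing. These steps are unitary,
introduce no phase, and are available whenever both states involved
have $0\le i\le n$ and $l\ge0$.

It follows that a round trip can take $S(i,0)$ to $S(i',0)$ whenever
$|i-i'|\le2$. To add two bits, create a pair and use it for superdense
coding. To remove two, invert superdense coding and then remove the
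pair. A round trip can also remove one or two EPR pairs from $S(n,l)$.

Starting from $\ket{\Phi_E}$, Alice's first $h$ qubits lead to
$S(h+E,0)$ if $E\le h$, and to $S(n,E-h)$ otherwise. In either case,
$S(n,0)$ can be reached after a further
\[
D(E)~=~\bigl\lceil|E-h|/2\bigr\rceil
\]
round trips. In particular, if $E+2T\ge h$, then Bob can learn $x$ on
the $T$-schedule. As $c(E,E)=\max\{n-E,h\}$, this proves the first
part.

For the second part, each player controls all operations on his or her
first qubit, which we call the \emph{flag}. If $E+2T\ge h$ and
$E'+2T\ge h$, Bob learns $x$ in both branches and the bias is~$1$.
Otherwise we may assume by symmetry that $E+2T<h$. Then $E<h$, and
checking the cases $E'\le h$ and $E'>h$ shows that
\[
(h-E)+|E'-h|~=~2c(E,E')-n~\le~4T-2 .
\]
Hence $D(E)+D(E')\le2T$. Put $i^*=h+E+2T$, which is less than~$n$.

In branch $0$, the players use all $T$ round trips to advance from
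$S(h+E,0)$ to $S(i^*,0)$. In branch $1$, they reach $S(n,0)$ after
$D(E')$ round trips. Bob now holds $x$, and applies the phase $F(x,y)$.
They then retreat to $S(i^*,0)$, which takes
$\lceil(n-i^*)/2\rceil=D(E)-T$ round trips. This is at most $T$ round
trips in all, and they idle during any that remain. The joint state is
now
\[
\bigl(\sqrt q\,\ket0_A\ket0_B+F(x,y)\sqrt{q'}\,\ket1_A\ket1_B\bigr)
\otimes S(i^*,0).
\]
Alice sends her flag. Bob measures both flags in the Hadamard basis and
announces the parity of the outcomes. The bias is $2\sqrt{qq'}$.
\end{proof}

A level of a general state is only roughly flat. The next lemma, a
special case of the conversion by flows in~\cite{CoudronH19}, repairs
this. We include the proof because we need the procedure to be unitary
and to have a fixed schedule.

\begin{lemma}
\label{lem-flat}
Suppose a state has $r$ non-zero Schmidt coefficients, any two of which
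have ratio less than~$2$. By local unitary transformations and five
qubits sent from Alice to Bob, it can be converted exactly to
$\ket{\Phi_E}$, where $E=\lfloor\log r\rfloor$, with all other qubits
left in the state $\ket{\bar0}$.
\end{lemma}
\begin{proof}
The coefficients $\mu_i$ lie strictly between $1/(2r)$ and $2/r$, and
$1/r\le2^{-E}<2/r$. Partition $[0,1]$ into intervals $I_i$ of lengths
$\mu_i$, and also into intervals $J_l$ of length $2^{-E}$. Each $I_i$
overlaps at most three of the $J_l$ in positive length, and each $J_l$
overlaps at most five of the~$I_i$. Let $w_{il}$ be the length of
$I_i\cap J_l$, and put
$\ket\nu=\sum_{i,l}\sqrt{w_{il}}\,\ket{i,l}_A\ket{i,l}_B$.

The players can turn $\sum_i\sqrt{\mu_i}\ket i\ket i$ into $\ket\nu$
with two qubits. Given $i$, Alice prepares $l$ with amplitude
$\sqrt{w_{il}/\mu_i}$ and sends the position of $J_l$ among the
intervals that overlap~$I_i$. Bob relabels $i$ and this position as
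$(i,l)$. In the same way, three qubits from Bob to Alice turn
$\ket{\Phi_E}$ into $\ket\nu$. Follow the first procedure by the
inverse of the second.
\end{proof}

It remains to decide which levels to pair. This is read off from the
dual of~\eqref{eqn-beta}. Call two levels \emph{adjacent} if
$c(j,k)\le m$. A level may be adjacent to itself.

\begin{lemma}
\label{lem-dual}
There are numbers $\pi_{jk}\ge0$, vanishing unless $j$ and $k$ are
adjacent, such that
\[
\sum_k\pi_{jk}\le p_j\ \text{ for all }j,\qquad\text{and}\qquad
\sum_{j,k}\sqrt{\pi_{jk}\pi_{kj}}~=~\beta_m(\psi).
\]
\end{lemma}
\begin{proof}
Levels adjacent to no level contribute nothing to the infimum, and we
drop them. For the others, the infimum is attained. Indeed, $t\equiv1$
is feasible, so we may assume $t_j\le1/p_j$ for all $j$, and then
$t_j\ge p_k$ for any $k$ adjacent to~$j$.

In the variables $\ln t_j$, the objective is convex and the constraints
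are linear. By the Karush--Kuhn--Tucker conditions, at the optimum
there are multipliers $\mu_{jk}=\mu_{kj}\ge0$, supported on adjacent
pairs with $t_jt_k=1$, such that $p_jt_j=\sum_k\mu_{jk}$. Put
$\pi_{jk}=\mu_{jk}/t_j$. Then $\sum_k\pi_{jk}=p_j$, and
$\sum_{j,k}\sqrt{\pi_{jk}\pi_{kj}}=\sum_{j,k}\mu_{jk}=\sum_jp_jt_j$.
\end{proof}

\subsection{Implications for communication problems}

We can now prove the results stated in the introduction. When $n$ is
odd, we apply Lemma~\ref{lem-protocol} after appending a zero to $x$,
so that $h=\lceil n/2\rceil$. This raises each cost $c(\cdot,\cdot)$ by
at most~$1$.

\begin{proof}[Proof of Theorem~\ref{thm-epr}]
The upper bound follows from Theorem~\ref{thm-random},
Corollary~\ref{cor-rank} and the second inequality of
Theorem~\ref{thm-converse}.

For the lower bound we use a folklore protocol, which works for
every~$f$. With $m$ qubits and $E$ EPR pairs, Alice can send
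$b=\min\{n,m+E,2m\}\ge1$ classical bits. Let the players share
independent uniform signs $\sigma_z$, for $z\in\bits^n$. Alice sends
$\sigma_x$ and the first $b-1$ bits of~$x$. Let $X$ be the set of
$2^{n-b+1}$ strings with that prefix. Bob's guess for $F(x,y)$ is
$\sigma_x$ times the sign of $S=\sum_{z\in X}\sigma_zF(z,y)$, with ties
broken at random. By symmetry among the terms of $S$, the bias on every
input is $\Ex|S|/|X|$. By H\"older's inequality,
$\Ex|S|\ge(\Ex S^2)^{3/2}/(\Ex S^4)^{1/2}\ge\sqrt{|X|/3}$. So the bias
is at least $2^{(b-n)/2}/\sqrt6$. Some fixed choice of the signs does
as well on uniform inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-general}]
The first part follows from Theorems~\ref{thm-random}
and~\ref{thm-converse}.

For the second, if $m\ge n$ Alice sends $x$. If $m<n/2$, then
$\beta_m(\psi)=0$ and a random guess suffices. So let $n/2\le m<n$, and
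take $\pi$ from Lemma~\ref{lem-dual}. Call
$\sum_{j,k}\sqrt{\pi_{jk}\pi_{kj}}$ its \emph{value}. We modify $\pi$
in two ways.

First, suppose $j<k$ are adjacent and $k>n$. Then
$j\ge k-(2m-n)>n-m$, so each of $j,k$ is adjacent to itself. Move the
weight $\pi_{jk}$ to $\pi_{jj}$, and $\pi_{kj}$ to $\pi_{kk}$. The
value does not decrease, since
$2\sqrt{\pi_{jk}\pi_{kj}}\le\pi_{jk}+\pi_{kj}$. After doing this for
all such pairs, distinct levels are paired only if both are at
most~$n$.

Second, let $r_j$ be the number of Schmidt coefficients of level $j$,
and put
\[
E_j=\lfloor\log r_j\rfloor\le j,\qquad
\kappa=\bigl\lceil\log\bigl(4(n+2)/\delta^2\bigr)\bigr\rceil .
\]
Call level $j$ \emph{thin} if $E_j<\min\{j,n\}-\kappa$. A thin level
has $p_j\le r_j2^{-j}\le2^{\min\{j,n\}-\kappa-j}$. So the thin levels
have total weight at most $(n+2)2^{-\kappa}\le\delta^2/4$. Set
$\pi_{jk}=0$ whenever $j$ or $k$ is thin. By the Cauchy--Schwarz
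inequality, the value falls by at most $2\sqrt{\delta^2/4}=\delta$.

Every pair with $\pi_{jk}>0$ now satisfies
\begin{equation}
\label{eqn-slack}
c(E_j,E_k)~\le~m+\kappa .
\end{equation}
If $j,k\le n$, this is because $E_j$ and $E_k$ are within $\kappa$ of
$j$ and~$k$. If $j=k>n$, it is because
$c(E_j,E_j)\le\max\{\kappa,n/2\}$. Let $T\ge0$ be the least integer
with $h+2T-1\ge m+\kappa+1$.

The protocol is as follows. Let $\Pi_j$ project onto Alice's Schmidt
vectors of level~$j$. She performs a measurement with the operators
\[
\sqrt{\pi_{jk}/p_j}\;\Pi_j+\sqrt{\pi_{kj}/p_k}\;\Pi_k\quad(j<k\le n),
\qquad\qquad\sum_j\sqrt{\pi_{jj}/p_j}\;\Pi_j ,
\]
and one more that completes the measurement. This is possible because
$\sum_k\pi_{jk}\le p_j$. She sends the outcome to Bob, using
$\lceil2\log(n+2)\rceil$ qubits. There are three cases.

\smallskip\noindent\textsc{Case (a).}
The outcome is a pair $j<k$. This has probability $\pi_{jk}+\pi_{kj}$,
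and leaves a superposition of the two normalised levels with weights
proportional to $\pi_{jk}$ and $\pi_{kj}$. Each player rewrites the
Schmidt index as a flag and an index within the level. Controlled by
the flags, they apply Lemma~\ref{lem-flat}. By~\eqref{eqn-slack}, they
can then apply the second part of Lemma~\ref{lem-protocol}. This
outcome contributes at least $2\sqrt{\pi_{jk}\pi_{kj}}$ to the bias.

\smallskip\noindent\textsc{Case (b).}
The outcome corresponds to the second operator displayed. Both players
measure the level. They arrive at level $j$ with overall probability
$\pi_{jj}$. They apply Lemma~\ref{lem-flat} and the first part of
Lemma~\ref{lem-protocol}, and make no error. This contributes
$\sum_j\pi_{jj}$.

\smallskip\noindent\textsc{Case (c).}
On the remaining outcome, the players send idle qubits and Bob guesses
at random.

\smallskip
In all three cases the rest of the schedule is five qubits from Alice
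followed by the $T$-schedule. The total communication is
$m+O(\log(n/\delta))$. The bias on every input is at least the value of
$\pi$, which is at least $\beta_m(\psi)-\delta$.
\end{proof}

Neither protocol depends on the length of Bob's input. By
Theorem~\ref{thm-explicit}, both proofs therefore apply to
$\mathrm{IND}_n$ as well.

\begin{proof}[Proof of Corollary~\ref{cor-chi}]
Note that $m_E=\min\{n,c(0,E)\}$. The upper bound is given either by
the trivial protocol, or by Lemma~\ref{lem-protocol} applied to
branches with $0$ and $E$ EPR pairs and $q=q'=1/2$.

The state $\ket{\chi_E}$ has the two levels $1$ and $E+1$, each of
weight $1/2$. Both $c(1,1)$ and $c(1,E+1)$ are at least $m_E-1$. So
$t_1$ is unconstrained in the definition of $\beta_{m_E-2}(\chi_E)$,
and this quantity is at most $1/2$. Suppose a protocol with
$m\le m_E-2$ qubits has error~$\epsilon$. For almost all $f$, the first
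part of Theorem~\ref{thm-general} with $\Delta=m_E-2-m$ gives
\[
1-2\epsilon~\le~\tfrac12+O\bigl(2^{-(m_E-m)/2}\bigr).
\]
For fixed $\epsilon<1/4$, this implies $m\ge m_E-O(1)$.

Finally, consider an $m$-qubit protocol in which Bob, who has no input,
is to recover a uniformly random~$x$. If it is run on the unentangled
branch of $\ket{\chi_E}$ alone, then by Lemma~\ref{lem-width} his final
states are all supported on one subspace of dimension at most $2^m$.
Each of them is bounded above by the projection onto this subspace. So,
as in~\cite{Nayak99}, the probabilities of success for the different
$x$ sum to at most $2^m$, and their average is at most $2^{m-n}$. On
the other branch the average is at most~$1$. The square root of the
average success probability is a seminorm of the initial state. With
$\ket{\chi_E}$, Bob therefore succeeds with probability at most
\[
\tfrac12\bigl(1+2^{(m-n)/2}\bigr)^2,
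\]
which is less than $3/4$ when $m\le n-5$.
\end{proof}

\end{document}
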